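# Sharp Rates for Multi-pass Stochastic Gradient Methods Halted by Their Own Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-pass stochastic gradient method for least squares when it is stopped as in practice: training ends once the validation error has not improved for $P$ passes. Let $m$ be the sample size, $\zeta$ the regularity exponent and $\gamma$ the capacity exponent. On every nondegenerate problem of exact regularity $\zeta>1/2$, we show that the excess risk is of order $(mP)^{-2\zeta/(2\zeta+1)}$, up to logarithms, until this quantity meets the minimax rate $m^{-2\zeta/(2\zeta+\gamma)}$. The law is the same for all the usual step-sizes and mini-batch sizes, and it persists with an infinite validation set. Thus a bounded patience loses the whole benefit of the capacity condition, and about $m^{(1-\gamma)/(2\zeta+\gamma)}$ passes of patience are necessary and sufficient to keep it. The cause is the computational variance, which is negligible in the risk but determines the halting time. Monitoring tail averages removes the effect.

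## 1 Introduction

When a stochastic gradient method (SGM) is run several times over a data set, the number of passes controls both its cost and its accuracy. A learning guarantee for the method is therefore only as good as the rule that chooses this number.

For the square loss, Lin and Rosasco (2017) proved that multi-pass SGM attains minimax rates after a suitable number of passes, for a range of step-sizes and mini-batch sizes. They split the error into a bias, a sample variance, and a *computational variance* caused by the random choice of the gradients. With their universal step-size $1/m$, the last term is of order $1/m$, far below the other two, so SGM performs like the batch gradient method. Later work extended this comparison to harder problems, averaging and interpolation (Pillaud-Vivien et al., 2018; Mücke et al., 2019; Zou et al., 2022).

The right number of passes depends on unknown exponents. The standard theoretical remedy is to run to a distant horizon and select an iterate by hold-out validation (Caponnetto and Yao, 2010), which gives up the savings of stopping early. In practice, one halts when the validation error has failed to improve for a few passes, called the *patience* (Prechelt, 1998; Goodfellow et al., 2016). This rule responds to small changes in the error. It is thus natural to ask: *is the computational variance still negligible when SGM is stopped by patience?*

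We show that it is not, and we determine its effect up to logarithms. With bounded patience, SGM halts when the squared gradient along the population iteration falls to about $1/m$. On every nondegenerate problem with a power-law bias, this is polynomially too early, although the batch method stopped by the same rule attains the minimax rate. We find the rate for each larger patience, and we show that tail averages are immune to the effect. The main step is an overshoot estimate: a new best validation error often beats the previous one by a margin comparable to the computational variance.

Section 2 describes the setting, and Section 3 states and discusses the results. Section 4 collects tools. The proofs occupy Sections 5 to 8.

**Notation.** We write $\ell=\log m$, and all statements concern sufficiently large $m$. The constants $c,C>0$ depend only on the constants in the assumptions and may change from line to line. We write $a\lesssim b$ if $a\le Cb$, and $a\preceq b$ if $a\le\ell^Cb$. We write $a\approx b$ if $a\preceq b\preceq a$.

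A quantity is *negligible* if it is $O(m^{-A})$ for every $A>0$, uniformly in the parameters of the algorithm and the iteration numbers. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is negligible. Polynomially many such events hold simultaneously w.o.p. Probabilities refer to both the data and the random indices.

## 2 Learning with SGM and Patience

### 2.1 The Learning Problem

Let $H$ be a separable Hilbert space and $\rho$ a distribution of pairs $(x,y)\in H\times\mathbb R$. This setting includes kernel regression. The risk and the excess risk are
$$\mathcal E(\omega)=\mathbb E(\langle\omega,x\rangle-y)^2,\qquad \mathcal R(\omega)=\mathcal E(\omega)-\inf_H\mathcal E .$$
The covariance operator $\mathcal T=\mathbb E[x\otimes x]$ has eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$.

We observe an i.i.d. training sample $(x_i,y_i)_{i\le m}$ and an independent validation sample of size $n\ge m$. The mean squared error on the latter is $\mathcal V(\omega)$. We allow $n=\infty$, meaning $\mathcal V=\mathcal E$.

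### 2.2 The Method and Its Stopping Rule

Given a step-size $\eta$ and a mini-batch size $b\le m$, let $\omega_0=0$ and
$$\omega_{t+1}=\omega_t+\frac\eta b\sum_{j\in J_t}(y_j-\langle\omega_t,x_j\rangle)x_j,\qquad 0\le t<T:=\lfloor m/\eta\rfloor .$$
Each list $J_t$ consists of $b$ indices, all drawn independently and uniformly from $\{1,\dots,m\}$. Replacing the mini-batch average by the sample average gives the *batch iteration* $\nu_t$. Replacing it by the expectation under $\rho$ gives the *population iteration* $\mu_t$.

**Algorithm 1.** Fix positive integers $\Delta$ and $k$.

1. Evaluate $\mathcal V(\omega_t)$ at the *checkpoints* $t=\Delta,2\Delta,\ldots$ up to $T$. A checkpoint is a *record* if its value is strictly below all earlier ones.
2. Halt as soon as $k$ consecutive checkpoints are not records, or else at the last checkpoint. Call the halting iteration $S$.
3. Return the iterate $\hat\omega$ at the last record.

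The patience is $D=k\Delta$ iterations, that is, $P=bD/m$ passes. In the analysis, iterates and records are defined up to $T$ even if $S<T$.

## 3 Main Results with Discussions

### 3.1 Assumptions

**Assumption 1.** Almost surely $\|x\|\le1$ and $|y|\le1$, and $\mathbb E[y|x]=\langle\omega^\dagger,x\rangle$ for some $\omega^\dagger\in H$, taken of minimal norm.

Let $F(\lambda)=\|\mathbf 1_{]0,\lambda]}(\mathcal T)\mathcal T^{1/2}\omega^\dagger\|^2$ be the energy of the target at eigenvalues up to $\lambda$.

**Assumption 2.** For some $\zeta>1/2$ and $R>0$, we have $F(\lambda)\le R^2\lambda^{2\zeta}$ for all $\lambda>0$.

**Assumption 3.** For some $\gamma\in\,]0,1[$ and $c_\gamma>0$, we have $\operatorname{tr}(\mathcal T(\mathcal T+\lambda)^{-1})\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$.

These three assumptions are in force throughout. The second follows from the usual source condition with exponent $\zeta$, and the third is the usual capacity condition. Two further assumptions are used only where stated.

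**Assumption 4 (nondegeneracy).** For some $c_1,q_1>0$, we have $\operatorname{Var}(y|x)\ge c_1$ almost surely and $\sigma_j\ge c_1j^{-q_1}$ for all $j$.

**Assumption 5 (exact regularity).** For some $c_2>0$, we have $F(\lambda)\ge c_2\lambda^{2\zeta}$ for all $\lambda\in\,]0,1]$.

Assumption 5 says that the target is no smoother than declared. It is analogous to the self-similarity condition of Giné and Nickl (2010).

Define
$$\theta=\frac\eta b,\qquad \tau_*=m^{\frac1{2\zeta+\gamma}},\qquad r_*=m^{-\frac{2\zeta}{2\zeta+\gamma}},\qquad P_*=m^{\frac{1-\gamma}{2\zeta+\gamma}} .$$
Here $\theta$ is the order of the computational variance, $\tau_*$ is the ideal value of $\eta t$, and $r_*$ is the minimax rate (Caponnetto and De Vito, 2007). We always assume
$$\eta\le\tfrac12,\qquad \frac1{m\ell^2}\le\theta\lesssim r_*,\qquad b\Delta\ge m,\qquad \eta\Delta\le\tau_* .\tag{1}$$
This covers all five choices of $(\eta,b)$ in the attainable-case corollaries of Lin and Rosasco (2017), with one checkpoint per pass. Note that $P\ge1$, $\eta\Delta\ge\ell^{-2}$ and $\eta D=\theta mP$.

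### 3.2 Rates with Bounded Patience: Simplified Version

**Corollary 1.** *Under Assumptions 1–5, take $b=1$ and $\eta=1/m$, or $b=\lceil\sqrt m\rceil$ and $\eta=1/\sqrt m$. Let $\Delta=\lceil m/b\rceil$ and let $k$ be fixed. Then, w.o.p., Algorithm 1 halts after $\approx m^{1/(2\zeta+1)}$ passes, and*
$$\mathcal R(\hat\omega)\approx m^{-\frac{2\zeta}{2\zeta+1}} .$$
*The same run, continued to $\lceil\tau_*\rceil$ passes, has excess risk $\preceq r_*$.*

The lower bound holds for each fixed distribution satisfying the assumptions.

**Example 1.** Take the Sobolev kernel $\min(u,v)-uv$ and the target $|u-\frac12|-\frac12$, both of which appear in Lin and Rosasco (2017). Let the inputs be uniform on $[0,1]$ and the noise uniform on $[-\frac12,\frac12]$. Then $\sigma_j=(\pi j)^{-2}$, and the squared coefficients of the target are $8(\pi j)^{-4}$ for odd $j$ and zero for even $j$. All assumptions hold with $\zeta=3/4$ and $\gamma=1/2$.

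Up to logarithms, SGM halts after $m^{2/5}$ passes with error $m^{-3/5}$. Continuing to $m^{1/2}$ passes would give $m^{-3/4}$.

### 3.3 Main Results for SGM

The halting time is governed by the deterministic, non-increasing sequence
$$G_t=\|\mathcal T(\mu_t-\omega^\dagger)\|^2=\tfrac14\|\nabla\mathcal E(\mu_t)\|^2 .$$

**Theorem 1.** *Under Assumptions 1–4 and (1), there is $C_0>0$ such that the following hold w.o.p.*

1. *$G_S\preceq1/m$.*
2. *Suppose $P\le P_*$, and let $t_P$ be the first $t$ with*
$$G_t+\frac{(1+\eta t)^{\gamma-1}}m\le\frac{\ell^{-C_0}}{mP}.$$
*Then $S\le2t_P+\ell^{C_0}D$. In particular, $\eta S\preceq(mP)^{1/(2\zeta+1)}$.*

This theorem does not need exact regularity. For bounded $P$, the second term in the definition of $t_P$ only requires $\eta t$ to exceed a power of $\ell$. The rule then acts as a threshold on $G_t$ at level $1/m$.

**Theorem 2.** *Under Assumptions 1–5 and (1), w.o.p.,*
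$$\mathcal R(\hat\omega)\preceq r_*+(mP)^{-\frac{2\zeta}{2\zeta+1}} .$$
*Moreover, there is $C>0$ such that, if $P\le P_*/\ell^C$, then w.o.p.*
$$\eta S\approx(mP)^{\frac1{2\zeta+1}},\qquad \mathcal R(\hat\omega)\approx(mP)^{-\frac{2\zeta}{2\zeta+1}} .$$

The two terms of the upper bound agree at $P=P_*$. Hence, up to logarithms, a patience of $P_*$ passes is necessary and sufficient for the rate $r_*$. The parameters $\eta,b,\Delta,k$ affect the rate only through $P$, and $n$ does not affect it.

### 3.4 Main Results for Tail Averages

Let $\bar\omega_t=t^{-1}\sum_{q=t}^{2t-1}\omega_q$ for $1\le t\le T/2$.

**Theorem 3.** *Under Assumptions 1–3, 5 and (1), there is $C>0$ such that w.o.p.*
$$\mathcal V(\bar\omega_{t+1})<\mathcal V(\bar\omega_t)\qquad\text{whenever } t\ge m/b\text{ and }\eta t\le\tau_*/\ell^C .$$
*Consequently, Algorithm 1 applied to $(\bar\omega_t)$ returns excess risk $\preceq r_*$ w.o.p., for every $k\ge1$.*

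The decrease holds at every single iteration in this range, even for $b=1$.

### 3.5 Discussions

The bounds of Lin and Rosasco (2017), Pillaud-Vivien et al. (2018), Mücke et al. (2019) and Zou et al. (2022) concern iterations chosen in advance. Theorem 2 shows that the agreement between SGM and the batch method at such iterations can fail polynomially at the time selected by patience. Indeed, Proposition 1 and Lemma 8 below show that, under Assumption 5, the batch method retains the rate $r_*$.

With bounded patience, multi-pass SGM only matches the capacity independent rate of Ying and Pontil (2008) for one pass with a tuned step-size. Tail averaging is known to allow larger step-sizes (Mücke et al., 2019). Theorem 3 gives it a further use, even when the step-size is already small.

Sequential rules with optimal guarantees are known for batch methods (Raskutti et al., 2014; Blanchard et al., 2018; Celisse and Wahl, 2021). For SGM, Jahn et al. (2026) prove optimality of the discrepancy principle, for a fixed design and deterministic noise of known size. Flynn et al. (2020) bound the running time of a rule that explicitly thresholds the validation gradient. These rules differ from Algorithm 1, whose premature termination has been discussed empirically (Prechelt, 1998; Apicella et al., 2026).

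The closest negative result that we know is due to Pesme et al. (2020). They show that noise triggers Pflug's stationarity test too early on quadratic problems. That test uses inner products of stochastic gradients, and their analysis concerns optimization. We know of no earlier matching bounds for the halting time or the excess risk of SGM stopped by patience.

Our results are limited to well-specified models with $\zeta>1/2$, sampling with replacement, and constant step-sizes in the range (1). The powers of $\ell$ are not optimized. Theorem 3 gives no upper bound on the halting time.

### 3.6 Proof Sketch (Decomposition of the Validation Curve)

Following Lin and Rosasco (2017), we compare $\omega_t$ with $\nu_t$, and $\nu_t$ with $\mu_t$. Write
$$\mathcal V(\omega_t)=\mathcal V(\nu_t)+[\mathcal V(\omega_t)-\mathcal V(\nu_t)] .$$
Over one patience window, the first term decreases by about $\eta DG_t=\theta mPG_t$. The second term fluctuates at scale $\theta$. The two balance at $G_t=1/(mP)$, and $\theta$ cancels.

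Before this point, concentration rules out a halt. After it, we must exclude a long sequence of tiny improvements that keep resetting the patience counter. We show that a fixed fraction of the records improve on their predecessor by at least $\theta/\ell^C$. The curve does not descend enough to allow many such records, so some window contains no record.

## 4 Preliminary Analysis

### 4.1 Notation

Let $\varepsilon_i=y_i-\langle\omega^\dagger,x_i\rangle$, so that $|\varepsilon_i|\le2$, and put
$$\mathcal T_{\bf x}=\frac1m\sum_ix_i\otimes x_i,\qquad N=\frac1m\sum_i\varepsilon_ix_i .$$
Their analogues for the validation sample are $\mathcal T'$ and $N'$. With $\pi_t(a)=(1-\eta a)^t$ and $g_t=\eta\sum_{q<t}\pi_q$,
$$\mu_t-\omega^\dagger=-\pi_t(\mathcal T)\omega^\dagger,\qquad \nu_t-\omega^\dagger=-\pi_t(\mathcal T_{\bf x})\omega^\dagger+g_t(\mathcal T_{\bf x})N .\tag{2}$$
Also, $\mathcal R(\omega)=\|\mathcal T^{1/2}(\omega-\omega^\dagger)\|^2$. Set $s_t=1+\eta t$ and $v_t=s_t^{\gamma-1}/m$. For $a\in[0,1]$,
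$$e^{-2\eta ta}\le\pi_t(a)\le e^{1-s_ta},\qquad g_t(a)\le\min(\eta t,1/a).\tag{3}$$

Most estimates are proved for $\eta t\le\bar\tau:=m^{c_0}\tau_*$, where $c_0=\frac{2\zeta-1}{3(2\zeta+\gamma)}$. This choice ensures
$$\bar\tau^{1+\gamma}/m+\bar\tau\theta\lesssim m^{-c_0}.\tag{4}$$
We will often use $1/m\preceq\theta\lesssim m^{-1/2}$. Finally, $\mathcal F_t$ is the $\sigma$-field generated by both samples and $J_0,\dots,J_{t-1}$.

### 4.2 Concentration and Coupling Inequalities

**Lemma 1** (Pinelis, 1994). *Let $X_i$ be martingale differences in a separable Hilbert space, with $\|X_i\|\le a$ and $\sum_i\mathbb E[\|X_i\|^2\mid\text{past}]\le v^2$ almost surely. Then, for $r>0$,*
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2v^2+2ar/3}\Big).$$
*In particular, $\|\sum_iX_i\|\le\ell^2(a+v)$ w.o.p.*

**Lemma 2** (Zaitsev, 1987; see Berthet and Mason, 2006, (1.1)). *Let $X$ be a sum of independent centered vectors in $\mathbb R^p$, each of norm at most $a$. For every $r>0$, $X$ can be coupled with a centered Gaussian vector $Y$ of the same covariance so that*
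$$\mathbb P(\|X-Y\|>r)\le Cp^2\exp\big(-cr/(p^2a)\big),$$
*where $c$ and $C$ are universal.*

### 4.3 Basic Estimates

Let $I_p(t)=\int a^p\pi_t(a)^2\,dF(a)$. Thus $I_{-1}(t)=\|\mu_t-\omega^\dagger\|^2$, $I_0(t)=\mathcal R(\mu_t)$ and $I_1(t)=G_t$.

**Lemma 3.** *For $p\in\{-1,0,1\}$, we have $I_p(t)\lesssim s_t^{-2\zeta-p}$. Under Assumption 5, the reverse bound also holds. Moreover, $G_t\le1/m$ implies $\|\mu_t-\omega^\dagger\|\le m^{-c}$.*

*Proof.* Split the integral at the points $2^j/s_t$. By (3),
$$I_p(t)\lesssim\sum_{j\in\mathbb Z}(2^j/s_t)^{2\zeta+p}e^{-2^j}\lesssim s_t^{-2\zeta-p}.$$
Under Assumption 5, $F(1/s_t)-F(c/s_t)\gtrsim s_t^{-2\zeta}$ for small $c$, and $\pi_t\ge e^{-2}$ on $[0,1/s_t]$. This gives the reverse bound.

Dyadic splitting below $\lambda$ also gives $I_{-1}(t)\lesssim\lambda^{2\zeta-1}+G_t/\lambda^2$. Take $\lambda=m^{-1/4}$. ∎

In particular, $\|\omega^\dagger\|\lesssim1$. Write $A_s=I+s\mathcal T$.

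**Lemma 4.** *For each $s\in[1,1+\bar\tau]$, w.o.p.,*
$$\|A_s^{-1/2}(\mathcal T_{\bf x}-\mathcal T)\|_{HS}^2+\|A_s^{-1/2}N\|^2\preceq\frac{s^{\gamma-1}}m,\qquad \tfrac12A_s\le I+s\mathcal T_{\bf x}\le2A_s .$$
*The same holds for $\mathcal T'$ and $N'$.*

*Proof.* We have $\|A_s^{-1/2}x\|\le1$ and $\mathbb E\|A_s^{-1/2}x\|^2\le c_\gamma s^{\gamma-1}$, so Lemma 1 gives the first bound. It follows that
$$s\|A_s^{-1/2}(\mathcal T_{\bf x}-\mathcal T)A_s^{-1/2}\|\preceq(s^{1+\gamma}/m)^{1/2}.$$
By (4), the left side is at most $1/2$. ∎

## 5 Estimating the Descent of the Batch Iteration

Half the gradients of the training and validation errors at $\nu_t$ are
$$u_t=\mathcal T_{\bf x}(\nu_t-\omega^\dagger)-N,\qquad u_t'=\mathcal T'(\nu_t-\omega^\dagger)-N' .$$

**Lemma 5.** *W.o.p., for all $t$ with $\eta t\le\bar\tau$, and with $s=s_t$,*
$$\|A_s^{1/2}(\nu_t-\mu_t)\|^2\preceq s^2v_t,\tag{5}$$
$$\|A_s^{1/2}(u_t-\mathcal T(\mu_t-\omega^\dagger))\|^2\preceq v_t,\qquad \|A_s^{1/2}u_t\|^2\preceq G_{\lfloor t/2\rfloor}+v_t,\tag{6}$$
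$$\|A_s^{-1/2}(u_t'-u_t)\|^2\preceq v_t,\qquad \|u_t'-u_t\|^2\preceq1/m .\tag{7}$$

*Proof.* We use a standard Hilbert–Schmidt argument (Birman and Solomyak, 2003). Suppose that $(1+sa)|f(a)-f(a')|\le K|a-a'|$ on $[0,1]^2$. Comparing matrix entries between eigenbases of $\mathcal T_{\bf x}$ and $\mathcal T$ gives
$$\|(I+s\mathcal T_{\bf x})^{1/2}(f(\mathcal T_{\bf x})-f(\mathcal T))\|_{HS}\le K\|(I+s\mathcal T_{\bf x})^{-1/2}(\mathcal T_{\bf x}-\mathcal T)\|_{HS}.\tag{8}$$

Factoring a difference of powers yields $|\pi_t(a)-\pi_t(a')|\le g_t(a)|a-a'|$. Also, $(1+sa)g_t(a)\le2s$. Thus (8) applies to $\pi_t$ with $K=2s$, and (5) follows from (2) and Lemma 4.

Next let $h(a)=a\pi_t(a)$. By (3), $0\le h\lesssim1/s$ and $|h'(a)|\lesssim1/(1+sa)$. Hence (8) applies to $h$ with $K\lesssim1$. For $a'\ge a/2$ this follows from the derivative bound. For $a'<a/2$, use $a\le2|a-a'|$ and $|h(a)-h(a')|\lesssim\min(|a-a'|,1/s)$. Since
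$$u_t-\mathcal T(\mu_t-\omega^\dagger)=(h(\mathcal T)-h(\mathcal T_{\bf x}))\omega^\dagger-\pi_t(\mathcal T_{\bf x})N$$
and $(1+sa)\pi_t(a)\lesssim1$, we get the first part of (6). The second follows from $(1+sa)\pi_t(a)^2\lesssim\pi_{\lfloor t/2\rfloor}(a)^2$.

Finally, $u_t'-u_t=(\mathcal T'-\mathcal T_{\bf x})(\nu_t-\omega^\dagger)+N-N'$, and $\|\nu_t-\omega^\dagger\|\lesssim1$ by (4) and (5). Lemma 4, applied at $s$ and at $1$, gives (7). ∎

Define the rate of descent $\delta_t=(\mathcal V(\nu_t)-\mathcal V(\nu_{t+1}))/\eta$.

**Proposition 1.** *W.o.p., for all $t$ with $\eta t\le\bar\tau$,*
$$G_t/4-\ell^C/m\le\delta_t\le\ell^C(G_{\lfloor t/2\rfloor}+v_t).\tag{9}$$
*Under Assumption 5, w.o.p. we also have $\delta_t\ge G_t/4$ whenever $\eta t\le\tau_*/\ell^C$.*

*Proof.* We have $\delta_t=2\langle u_t',u_t\rangle-\eta\langle u_t,\mathcal T'u_t\rangle$. With $\kappa_t=|\langle u_t'-u_t,u_t\rangle|$, this gives
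$$\tfrac32\|u_t\|^2-2\kappa_t\le\delta_t\le2\|u_t\|^2+2\kappa_t .$$
By (6) and (7),
$$\|u_t\|^2\ge G_t/2-\ell^Cv_t,\qquad \kappa_t\preceq\|u_t\|/\sqrt m,\qquad \kappa_t\preceq(v_tG_{\lfloor t/2\rfloor})^{1/2}+v_t .$$
These bounds and (6) imply (9).

Under Assumption 5, $G_{\lfloor t/2\rfloor}\lesssim G_t$, and so $\delta_t\ge G_t/2-\ell^Cv_t$. It remains to note that $v_t/G_t\lesssim(s_t/\tau_*)^{2\zeta+\gamma}$. ∎

## 6 Estimating Computational Fluctuations

### 6.1 Upper Bounds

For $r<t\le T$ and $\mathcal F_q$-measurable coefficients $a_{q,i}$, consider
$$\Xi=\theta\sum_{q=r}^{t-1}\pi_{t-1-q}(\mathcal T_{\bf x})\sum_{j\in J_q}\Big(a_{q,j}x_j-\frac1m\sum_ia_{q,i}x_i\Big).\tag{10}$$
Unrolling the recursion shows that the choice $a_{q,i}=y_i-\langle\omega_q,x_i\rangle$ gives
$$\xi_{r,t}:=\omega_t-\mathbb E[\omega_t|\mathcal F_r].$$
We abbreviate $\xi_t=\xi_{0,t}=\omega_t-\nu_t$.

**Lemma 6.** *Suppose that w.o.p. all $|a_{q,i}|\le B$, where $B$ is deterministic. For each $\mathcal F_r$-measurable $w$, w.o.p.,*
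$$\langle w,\Xi\rangle^2\preceq B^2\theta\|w\|^2 .$$
*If $\eta t\le\bar\tau$, then also, w.o.p.,*
$$\|\mathcal T^{1/2}\Xi\|^2+\|\mathcal T'^{1/2}\Xi\|^2+\|\Xi\|^2/s_t\preceq B^2\theta .$$

*Proof.* Replace every coefficient that violates the bound by zero. This preserves measurability and w.o.p. leaves $\Xi$ unchanged. Each centered vector in (10) then has norm at most $2B$ and conditional covariance at most $B^2\mathcal T_{\bf x}$.

Since $\eta\sum_pa\pi_p(a)^2\le1$, the conditional variances of the terms of $\langle w,\Xi\rangle$ sum to at most $B^2\theta\|w\|^2$. Each term is at most $2B\theta\|w\|$ in absolute value. Lemma 1 gives the first claim.

Next, $a\pi_p(a)^2\le1/(\eta(p+1))$. The squared norms of the terms of $(\mathcal T_{\bf x}+1/s_t)^{1/2}\Xi$ therefore sum to at most
$$4B^2\theta^2b\sum_{p<t}\Big(\frac1{\eta(p+1)}+\frac1{s_t}\Big)\lesssim B^2\theta\ell .$$
Lemmas 1 and 4 give the second claim. ∎

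**Lemma 7.** *Let $x$ be a fixed vector of norm at most one, or a training input. W.o.p., $|\langle\nu_t,x\rangle|+|\langle\omega_t,x\rangle|\preceq1$ for all $t\le T$. The bound on the failure probability is uniform in $x$.*

*Proof.* Condition on the training inputs. By (2), $\langle\nu_t,x\rangle$ is a term bounded by $\|\omega^\dagger\|$ plus a linear form in the independent centered variables $\varepsilon_i$. The squared coefficients sum to
$$m^{-1}\langle x,g_t(\mathcal T_{\bf x})^2\mathcal T_{\bf x}x\rangle\le\eta t/m\le1 .$$
Hence $|\langle\nu_t,x\rangle|\le B_0:=\|\omega^\dagger\|+4\ell^2$ w.o.p.

Let $\tilde\xi_t$ be the sum (10) for $\xi_t$, with residuals exceeding $B_0+2$ in absolute value replaced by zero. By Lemma 6, w.o.p., $|\langle\tilde\xi_t,x\rangle|\le1$ and $|\langle\tilde\xi_t,x_i\rangle|\le1$ for all $t$ and $i$. Induction on $t$ shows that no replacement occurs on these events. Thus $\xi_t=\tilde\xi_t$, which proves the claim. ∎

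In particular, Lemma 6 applies to $\xi_{r,t}$ with $B\preceq1$.

**Proposition 2.** *W.o.p., for all $t$ with $\eta t\le\bar\tau$,*
$$\|\mathcal T^{1/2}(\omega_t-\mu_t)\|^2\preceq s_t^\gamma/m+\theta,\qquad \|\omega_t-\mu_t\|\le m^{-c},\tag{11}$$
$$|\mathcal V(\omega_t)-\mathcal V(\nu_t)|\preceq\theta+\sqrt{\theta G_t}.\tag{12}$$

*Proof.* Combining (4), (5) and Lemma 6 gives (11). By (6) and (7),
$$\|u_t'\|^2\preceq G_t+\theta.\tag{13}$$
Now apply Lemma 6 to $\mathcal V(\omega_t)-\mathcal V(\nu_t)=2\langle u_t',\xi_t\rangle+\|\mathcal T'^{1/2}\xi_t\|^2$, noting that $u_t'$ is $\mathcal F_0$-measurable. ∎

We also need the usual hold-out comparison along the whole run.

**Lemma 8.** *W.o.p., any two vectors $\omega,\omega'$ among the $\omega_t$, $\nu_t$ and $\bar\omega_t$ satisfy*
$$\mathcal V(\omega)\le\mathcal V(\omega')\quad\Longrightarrow\quad\mathcal R(\omega)\le3\mathcal R(\omega')+\ell^C/m .$$

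*Proof.* Let $\Omega$ be the set of inputs at which the bound of Lemma 7 fails. It is independent of the validation sample, and its expected measure is negligible by Fubini's theorem. All the vectors considered have norm at most $\eta T\le m$. By Markov's inequality, the contributions of $\Omega$ to their risks and validation errors, and to those of $\omega^\dagger$, are w.o.p. at most $1/m$.

Outside $\Omega$, the loss difference between $\omega$ and $\omega^\dagger$ has absolute value $\preceq1$ and second moment $\preceq\mathcal R(\omega)$. Lemma 1, applied to the validation sample, gives
$$|\mathcal V(\omega)-\mathcal V(\omega^\dagger)-\mathcal R(\omega)|\le\mathcal R(\omega)/2+\ell^C/m .$$
Apply this to $\omega$ and $\omega'$. ∎

### 6.2 The Overshoot of a Record

We first treat Gaussian quadratic forms, using the familiar device of contracting a convex set.

**Lemma 9.** *Let $Z$ be a standard Gaussian vector and $f(z)=\langle z,Qz\rangle+2\langle w,z\rangle$. Suppose that $Q\ge0$ has $d$ eigenvalues at least $\alpha>0$, and that $\|w\|\le\beta$. Put $\Lambda=2d+\beta^2/\alpha^2$. For all $a\in\mathbb R$ and $h>0$,*
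$$\mathbb P(f(Z)<a)\le2\,\mathbb P(f(Z)<a-h)+(\Lambda h/\alpha)^{d/2}.$$

*Proof.* Diagonalize $Q$ and condition on all coordinates except the leading $d$. The event $f(Z)<a$ becomes membership in an ellipsoid
$$E_r=\Big\{z\in\mathbb R^d:\sum_i\alpha_i(z_i-z_i^0)^2<r\Big\},\qquad \alpha_i\ge\alpha,\quad\|z^0\|\le\beta/\alpha .$$
If $r\le\Lambda h$, bounding each coordinate shows that $E_r$ has Gaussian measure at most $(\Lambda h/\alpha)^{d/2}$.

If $r>\Lambda h$, the map $\psi(z)=(1-1/\Lambda)z+z^0/\Lambda$ sends $E_r$ into $E_{r-h}$. By convexity, $\|\psi(z)\|^2\le\|z\|^2+\|z^0\|^2/\Lambda$. The measure of $E_{r-h}$ is therefore at least that of $E_r$ multiplied by
$$(1-1/\Lambda)^d\,e^{-\beta^2/(2\alpha^2\Lambda)}\ge\tfrac12 .$$
Integrating over the remaining coordinates completes the proof. ∎

**Proposition 3.** *Under Assumption 4, there is $C_1>0$ with the following property. Suppose $G_t\le1/m$ and $\eta(t+\Delta)\le\bar\tau$. For every $\mathcal F_t$-measurable level $a$,*
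$$\mathbb P\big(\mathcal V(\omega_{t+\Delta})<a\mid\mathcal F_t\big)\le2\,\mathbb P\big(\mathcal V(\omega_{t+\Delta})<a-\theta\ell^{-C_1}\mid\mathcal F_t\big)+\varrho_t,$$
*where $\varrho_t\ge0$ has negligible expectation.*

*Proof.* All estimates in Steps 1–4 hold w.o.p.

*Step 1: reduction to independent terms.* Let
$$\tilde\omega=\mathbb E[\omega_{t+\Delta}|\mathcal F_t]=\nu_{t+\Delta}+\xi_{t+\Delta}-\xi_{t,t+\Delta},\qquad w=\tfrac12\nabla\mathcal V(\tilde\omega).$$
The vector $w$ is $\mathcal F_t$-measurable, and $\|w\|^2\preceq\theta$ by (13) and Lemma 6.

Split $\xi_{t,t+\Delta}=X+X'$, where $X$ and $X'$ are the sums (10) with coefficients $\varepsilon_i$ and $\langle\omega^\dagger-\omega_q,x_i\rangle$, respectively. By Lemma 3 and (11), the latter coefficients are at most $m^{-c}$ in absolute value. Lemma 6 gives $\|\mathcal T'^{1/2}X\|^2\preceq\theta$ and
$$\mathcal V(\omega_{t+\Delta})=\mathcal V(\tilde\omega)+2\langle w,X\rangle+\langle X,\mathcal T'X\rangle+O(\theta m^{-c}).\tag{14}$$
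Given $\mathcal F_t$, the vector $X$ is a sum of independent centered vectors of norm at most $4\theta$. Its covariance is
$$K=\theta\eta\sum_{p<\Delta}\pi_p(\mathcal T_{\bf x})\,\hat C\,\pi_p(\mathcal T_{\bf x}),\qquad \hat C=\frac1m\sum_i\varepsilon_i^2x_i\otimes x_i-N\otimes N .$$
Since $0\le\hat C\le4\mathcal T_{\bf x}$, we have $\|K\|\le4\theta$.

*Step 2: reduction of the dimension.* Let $p_0=\lfloor m^{1/40}\rfloor$. Let $\phi_1,\phi_2,\ldots$ be eigenvectors of $\mathcal T'$ in decreasing order of eigenvalues, and let $\mathcal T''$ be the truncation of $\mathcal T'$ to the first $p_0$ of them.

Assumption 3 gives $\sigma_j\lesssim j^{-1/\gamma}$. By Ky Fan's principle, $\operatorname{tr}(\mathcal T'-\mathcal T'')$ is at most the trace of $\mathcal T'$ on the orthogonal complement of the first $p_0$ eigenvectors of $\mathcal T$. That trace is an empirical mean of variables in $[0,1]$, so
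$$\operatorname{tr}(\mathcal T'-\mathcal T'')\le\sum_{j>p_0}\sigma_j+\ell^Cm^{-1/2}\le m^{-c}.$$
Lemma 1 now yields
$$\|(\mathcal T'-\mathcal T'')^{1/2}X\|^2\preceq\theta\operatorname{tr}(\mathcal T'-\mathcal T'')+\theta^2 .$$
We may thus replace $\mathcal T'$ by $\mathcal T''$ in (14). The resulting expression depends on $X$ only through $\Pi X$, where $\Pi$ is the orthogonal projection onto the span of $w,\phi_1,\dots,\phi_{p_0}$.

*Step 3: Gaussian approximation.* Apply Lemma 2 to $\Pi X$ conditionally on $\mathcal F_t$, with $r=m^{-1/10}\sqrt\theta$. The failure probability is negligible, because $r/(p_0^2\theta)\gtrsim m^{1/10}$. Replacing $\Pi X$ by the Gaussian vector changes (14) by at most
$$2(\|w\|+\|\mathcal T''X\|)r+r^2\preceq\theta m^{-1/10}.$$
With $\Sigma=\Pi K\Pi$ and $Z$ conditionally standard Gaussian, we obtain
$$\mathcal V(\omega_{t+\Delta})=\mathcal V(\tilde\omega)+\theta\big(\langle Z,QZ\rangle+2\langle\tilde w,Z\rangle\big)+O(\theta m^{-c}),\tag{15}$$
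where $Q=\Sigma^{1/2}\mathcal T''\Sigma^{1/2}/\theta$ and $\tilde w=\Sigma^{1/2}w/\theta$. Note that $\|\tilde w\|\preceq1$.

*Step 4: nondegeneracy.* Let $d=\lceil\ell^2\rceil$ and $U=\operatorname{span}(\phi_1,\dots,\phi_d)$. Assumption 4 gives $\sigma_d\succeq1$ and $\mathbb E[\varepsilon^2x\otimes x]\ge c_1\mathcal T$. By Lemma 1,
$$\|\mathcal T'-\mathcal T\|+\|\hat C-\mathbb E[\varepsilon^2x\otimes x]\|\preceq m^{-1/2}.$$
Hence there is a deterministic $\chi\succeq1$ such that every unit vector $v\in U$ satisfies
$$\langle v,\mathcal T''v\rangle\ge\sigma_d/2,\qquad \|\hat C^{1/2}v\|\ge4\chi .$$
If $\eta p\le\chi$, then $\|\pi_p(\mathcal T_{\bf x})v-v\|\le\chi$, and so $\|\hat C^{1/2}\pi_p(\mathcal T_{\bf x})v\|\ge2\chi$. Summing over these $p$,
$$\langle v,Kv\rangle\ge4\chi^2\theta\min(\eta\Delta,\chi)\succeq\theta .$$
The nonzero eigenvalues of $Q$ are those of $\mathcal T''^{1/2}K\mathcal T''^{1/2}/\theta$, and $\mathcal T''^{1/2}$ preserves $U$. Therefore $Q$ has $d$ eigenvalues at least $\alpha=\ell^{-C}$.

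*Step 5: conclusion.* Apply Lemma 9 with $h=\alpha/(e\Lambda)\succeq1$. Its remainder $e^{-d/2}$ is negligible. The error in (15) is at most $\theta h/3$. Using (15) once on each side of Lemma 9 leaves a margin $\theta h/3$, as required. The term $\varrho_t$ collects the remainder and the conditional probabilities of the exceptional events in Steps 1–4. ∎

## 7 Deriving the Halting Time and the Error Bounds

Put $\tau_P=\min\{\tau_*,(mP)^{1/(2\zeta+1)}\}$.

### 7.1 Lower Bounds on the Halting Time

Suppose $\eta S\le\tau_*$. The run then ended by patience, so $S=t+D$ for a record $t$, and $\mathcal V(\omega_S)\ge\mathcal V(\omega_t)$. Let $\Gamma=\eta\sum_{q=t}^{S-1}G_q$. By (3), $G_q\ge e^{-4\eta(q-t)}G_t$, whence
$$\Gamma\gtrsim\min(1,\eta D)\,G_t\succeq G_t .$$
It follows from (12) that
$$\eta\sum_{q=t}^{S-1}\delta_q=\mathcal V(\nu_t)-\mathcal V(\nu_S)\preceq\theta+\sqrt{\theta\Gamma}.\tag{16}$$

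*Proof of Theorem 1, part 1.* If $\eta S\le\tau_*$, then (9) and (16) give $\Gamma\preceq\theta+\eta D/m$. Since $\Gamma\ge\eta DG_S$ and $\eta D=\theta mP$, we get $G_S\preceq1/m$. If $\eta S>\tau_*$, Lemma 3 gives $G_S\lesssim\tau_*^{-2\zeta-1}\le1/m$. ∎

Now add Assumption 5, and suppose that $\eta S\le\tau_*/\ell^C$ with $C$ as in Proposition 1. The left side of (16) is then at least $\Gamma/4$. Thus $\Gamma\preceq\theta$ and $G_S\preceq1/(mP)$. Since $G_S\gtrsim s_S^{-2\zeta-1}$, we conclude that in all cases, w.o.p.,
$$\eta S\succeq\tau_P.\tag{17}$$

### 7.2 Upper Bound on the Halting Time

*Proof of Theorem 1, part 2.* Since $P\le P_*$, we have
$$\tau_P^{2\zeta+1}=mP,\qquad \frac{\tau_P^{\gamma-1}}m\le\frac1{mP},\qquad \eta D=\theta\tau_P^{2\zeta+1}\lesssim\tau_P .$$
For any fixed $C_0$, Lemma 3 and $\gamma<1$ therefore give $\eta(2t_P+\ell^{C_0}D)\preceq\tau_P$. So the last assertion of the theorem follows from the bound on $S$. Moreover, all iterations considered below satisfy $\eta t\le\bar\tau$.

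Let $t_0$ be the first checkpoint at or after $2t_P$, and let $M=\lfloor\ell^{C_0}\rfloor-1$. For $t_0\le t\le t_0+MD$ we have $G_t\le1/m$. By (9) and (12), w.o.p.,
$$\mathcal V(\omega_{t_0})-\mathcal V(\omega_t)\le\ell^C\Big(\theta+M\eta D\,\frac{\ell^{-C_0}}{mP}\Big)\le\ell^{C_2}\theta ,\tag{18}$$
where $C_2$ does not depend on $C_0$.

Call a record *large* if it improves on the previous one by more than $\theta\ell^{-C_1}$. Let $L$ and $L'$ be the numbers of records and of large records in $]t_0,t_0+MD]$. By (18), $L'\le\ell^{C_1+C_2}$ w.o.p.

For each checkpoint in this interval, let $p_i$ and $p_i'$ be the conditional probabilities of a record and of a large record, given the history at the preceding checkpoint. Apply Proposition 3 with $a$ equal to the best value so far. With Markov's inequality for the remainders, this gives $\sum p_i\le2\sum p_i'+1$ w.o.p.

An indicator $I$ of mean $p$ satisfies $\mathbb Ee^{I-2p}\le1$ and $\mathbb Ee^{p/2-I}\le1$. Iterating these bounds conditionally gives, w.o.p.,
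$$L\le2\sum p_i+\ell^2,\qquad \sum p_i'\le2L'+2\ell^2 .$$
Consequently $L\le8\ell^{C_1+C_2}+10\ell^2$.

Choose $C_0=C_1+C_2+3$, so that $L<M$. Then one of the $M$ consecutive windows of length $D$ contains no record. It contains $k$ checkpoints, so
$$S\le t_0+MD\le2t_P+\ell^{C_0}D .\qquad∎$$

### 7.3 Total Error

*Proof of Theorem 2.* By (17) and $\eta\Delta\le\tau_*$, the run visits a checkpoint $t$ with $\tau_P/\ell^C\le\eta t\le2\tau_*$. Lemma 3 and (11) give
$$\mathcal R(\omega_t)\preceq s_t^{-2\zeta}+s_t^\gamma/m+\theta\preceq\tau_P^{-2\zeta}.$$
Since $\mathcal V(\hat\omega)\le\mathcal V(\omega_t)$, Lemma 8 proves the upper bound.

If $P\le P_*$, then (17) and Theorem 1 give $\eta S\approx\tau_P$. For every $t\le S$, Lemma 3 and (11) now yield
$$\mathcal R(\omega_t)\ge\tfrac12\mathcal R(\mu_t)-\|\mathcal T^{1/2}(\omega_t-\mu_t)\|^2\ge\ell^{-C}\tau_P^{-2\zeta}-\ell^Cr_* .$$
We have $r_*\tau_P^{2\zeta}=(P/P_*)^{2\zeta/(2\zeta+1)}$. The last term is therefore at most half the preceding one once $P_*/P$ exceeds a suitable power of $\ell$. This proves the lower bound. ∎

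Corollary 1 follows because $k\le P\le2k$ and the number of passes $bt/m$ is comparable to $\eta t$. Its last assertion follows from Lemma 3 and (11).

## 8 Monotonicity for Tail Averages

*Proof of Theorem 3.* Fix $t\ge m/b$ with $s:=s_t\le\tau_*$, and put $\Phi=s^{-2\zeta-1}$. Note that $v_t\le\Phi$. Since $\mathcal V$ is quadratic,
$$\mathcal V(\bar\omega_{t+1})-\mathcal V(\bar\omega_t)=2\langle w,\bar\omega_{t+1}-\bar\omega_t\rangle,$$
where $w$ is half the gradient at the midpoint of the two averages. Thus $w$ is a convex combination of the vectors $u_p'+\mathcal T'\xi_p$ with $t\le p\le2t+1$.

Let $U_t$ be uniform on $\{t,\dots,2t-1\}$. The tail average of the batch iterates equals $-\eta\sum_q\mathbb P(U_t>q)\,u_q$. The variable $U_{t+1}$ stochastically dominates $U_t$, and their means differ by $3/2$. Hence
$$\bar\omega_{t+1}-\bar\omega_t=-\eta\sum_{q=t}^{2t}\lambda_qu_q+\frac{\xi_{2t}+\xi_{2t+1}-\xi_t-\bar\xi_t}{t+1},$$
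where $\lambda_q\ge0$, $\sum_q\lambda_q=3/2$, and $\bar\xi_t$ is the tail average of the $\xi_q$. Also $1/(t+1)\preceq\eta/s$, because $\eta t\ge\ell^{-2}$.

Let $p,q\in[t,2t+1]$. Then $s_p$ and $s_q$ are comparable to $s$, and
$$\langle\mathcal T(\mu_p-\omega^\dagger),\mathcal T(\mu_q-\omega^\dagger)\rangle\ge G_{2t+1}\gtrsim\Phi .$$
Lemmas 3–5 give
$$\langle u_p',u_q\rangle\ge c\Phi-\ell^C\sqrt{v_t\Phi},\qquad \|\mathcal T'^{1/2}u_q\|^2\preceq\Phi/s .$$
Lemma 6 and (13) give
$$|\langle\mathcal T'\xi_p,u_q\rangle|\preceq\sqrt{\theta\Phi/s},\qquad |\langle u_p'+\mathcal T'\xi_p,\xi_q\rangle|\preceq\sqrt{\theta\Phi}+\theta .$$
Since $v_t+\theta/s\lesssim r_*/s=\Phi\,(s/\tau_*)^{2\zeta}$, these estimates combine to
$$\mathcal V(\bar\omega_{t+1})-\mathcal V(\bar\omega_t)\le-\eta\Phi\big(c-\ell^C(s/\tau_*)^\zeta\big).$$
This is negative when $s\le\tau_*/\ell^{C'}$ for a large enough $C'$, which proves the first claim.

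All checkpoints in that range are records. The run therefore visits a checkpoint $t$ with $\tau_*/\ell^C\le\eta t\le2\tau_*$. By convexity, Lemma 3 and (11), $\mathcal R(\bar\omega_t)\preceq r_*$. Lemma 8 completes the proof. ∎

## References

- A. Apicella, F. Isgrò, A. Pollastro and R. Prevete. Don't stop me now: How validation criteria affect checkpoint selection and early stopping. arXiv:2602.22107, 2026.
- P. Berthet and D. M. Mason. Revisiting two strong approximation results of Dudley and Philipp. *IMS Lecture Notes–Monograph Series*, 51:155–172, 2006.
- M. Sh. Birman and M. Solomyak. Double operator integrals in a Hilbert space. *Integral Equations and Operator Theory*, 47, 2003.
- G. Blanchard, M. Hoffmann and M. Reiß. Optimal adaptation for early stopping in statistical inverse problems. *SIAM/ASA Journal on Uncertainty Quantification*, 6, 2018.
- A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7, 2007.
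- A. Caponnetto and Y. Yao. Cross-validation based adaptation for regularization operators in learning theory. *Analysis and Applications*, 8, 2010.
- A. Celisse and M. Wahl. Analyzing the discrepancy principle for kernelized spectral filter learning algorithms. *Journal of Machine Learning Research*, 22, 2021.
- T. Flynn, K. M. Yu, A. Malik, N. D'Imperio and S. Yoo. Bounding the expected run-time of nonconvex optimization with early stopping. arXiv:2002.08856, 2020.
- E. Giné and R. Nickl. Confidence bands in density estimation. *Annals of Statistics*, 38, 2010.
- I. Goodfellow, Y. Bengio and A. Courville. *Deep Learning*. MIT Press, 2016.
- T. Jahn, L. Pillaud-Vivien and A. Schertzer. Minimax-optimal early stopping for SGD via the discrepancy principle. arXiv:2609.11273, 2026.
- J. Lin and L. Rosasco. Optimal rates for multi-pass stochastic gradient methods. *Journal of Machine Learning Research*, 18, 2017. arXiv:1605.08882.
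- N. Mücke, G. Neu and L. Rosasco. Beating SGD saturation with tail-averaging and minibatching. *NeurIPS*, 2019.
- S. Pesme, A. Dieuleveut and N. Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. *ICML*, 2020.
- L. Pillaud-Vivien, A. Rudi and F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. *NeurIPS*, 2018.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.
- L. Prechelt. Early stopping – but when? In *Neural Networks: Tricks of the Trade*. Springer, 1998.
- G. Raskutti, M. J. Wainwright and B. Yu. Early stopping and non-parametric regression: An optimal data-dependent stopping rule. *Journal of Machine Learning Research*, 15, 2014.
- Y. Ying and M. Pontil. Online gradient descent learning algorithms. *Foundations of Computational Mathematics*, 8, 2008.
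- A. Yu. Zaitsev. Estimates of the Lévy–Prokhorov distance in the multivariate central limit theorem for random variables with finite exponential moments. *Theory of Probability and Its Applications*, 31, 1987.
- D. Zou, J. Wu, V. Braverman, Q. Gu and S. M. Kakade. Risk bounds of multi-pass SGD for least squares in the interpolation regime. *NeurIPS*, 2022.
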